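# PAC-Bayes Meta-learning with Implicit Priors: The Price of Small Training Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds for learning a prior contain a task-level term of order $\sqrt{K/m}$, where $K$ is the cost in nats of adapting the prior and $m$ is the number of examples per training task. They are vacuous when $m<K$. We determine what can be learnt in that regime. For any bounded loss and any environment of overlapping tasks, $m\ge2$ examples per task determine an implicit prior that is within $\varepsilon$ of every prior of cost $K$. Its own cost is $O(m\,e^{K/\lfloor m/2\rfloor}/\varepsilon^2)$. For binary classification with a common input distribution and large $K$, we show that the minimax number of shots on a new task is $e^{K/\lfloor m/2\rfloor}/\varepsilon^4$, up to a factor $O(m)$. The lower bound holds for all meta-learners, with unlimited tasks and computation. Gaussian process priors can require a cost of order $e^K$ whatever the value of $m$. Without overlap, the number of shots can be doubly exponential in $K$.

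## 1 Introduction

A person who has met many problems only briefly can still be well prepared to study a new one in depth. Few-shot meta-learning seeks the same ability. It extracts prior knowledge from many tasks, each of which is too small to be solved alone.

Nguyen, Do and Carneiro [1] approach this problem with two tools: a PAC-Bayes bound for unseen tasks, and implicit posteriors, which pass latent noise through a generator and are more expressive than Gaussians. Their bound, like earlier ones [3], [4], contains a term of order $\sqrt{K/m}$. It is therefore informative only if each training task has more examples than adaptation costs in nats. Their work leaves a basic question open: can an expressive prior be learnt from small tasks at all, and how much better than a Gaussian can it be?

We answer this question with matching upper and lower bounds. Suppose that some prior serves the environment well at a cost of $K$ nats, and let $r=\lfloor m/2\rfloor$.

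1. We construct a generator from the law of $m$ examples. Its posteriors match the risk of that prior within $\varepsilon$, at a cost of $O(m e^{K/r}/\varepsilon^2)$ nats (Theorem 2). With finitely many training tasks, $O(m e^{K/r}/\varepsilon^4)$ shots suffice on a new task (Theorem 3). Neither quantity depends on the size of the model, and no realisability assumption is made.
2. No meta-learner can improve the exponent $K/r$ or the power $\varepsilon^{-4}$ (Theorem 4).
3. Our one assumption on the environment, that tasks overlap, cannot be removed (Theorem 5).

At fixed accuracy, two or three examples per task thus lead to about $e^K$ shots, four or five to $e^{K/2}$, and six or seven to $e^{K/3}$. Polynomially many shots suffice exactly when $m=\Omega(K/\log K)$.

## 2 Related Work

Our setting is the task environment of Baxter [2]. PAC-Bayes bounds for it include [1], [3], [4], [5]. A train-validation split can avoid the task-level term when evaluating a learner that uses fewer shots than a training task contains [6]. It does not evaluate priors whose benefit appears only with more shots.

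Aliakbarpour et al. [7] and Alon et al. [8] show that very few examples per task can suffice in realisable problems. Yang et al. [9] identify a prior over a VC class from noiseless tasks whose size is the VC dimension. The agnostic guarantee of [7] needs of order $d/\varepsilon^2$ examples per task, where $d$ is the VC dimension of the task-specific class, and [8] leaves the agnostic case open. Our results are agnostic and hold for every $m\ge2$. They are improper: the learnt prior is broader than its competitor, and we determine by how much.

For mixed linear regression, second moments identify the span of the components [10]. The closest precedent for our exponent is the work of Diakonikolas and Kane [11]. From moments of order $2r$ of an exact $M$-component mixture, they build a cover of the parameters whose log-size is about $r^2M^{1/r}$. Their argument uses the low rank of a moment matrix. Here the environment is arbitrary, so that matrix may have full rank.

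We use several known tools.

- The upper bound uses the Gaussian shift proof of the dual Sudakov inequality [12], [13], which was applied to $L_p$ norms in [14]. It also uses the Hölder change of measure of [15].
- The lower bounds use limited independence from BCH codes [16], almost independent sample spaces [17], and signed mixtures of product measures [18].

The new steps are the reduction of agnostic prior learning to a norm that small tasks reveal, and the masking constructions that hide a good prior exactly.

## 3 Background

### 3.1 Data generation model of a task

A task $\tau$ is a distribution $D_\tau$ over examples $\zeta=(x,y)$. Tasks are drawn from an unknown environment $\Pi$. A model $w\in\mathcal W$ has loss $\ell(w;\zeta)\in[0,1]$ and risk $L_\tau(w)=\mathbb E_{D_\tau}\ell(w;\zeta)$. For a distribution $Q$ on $\mathcal W$, write $L_\tau(Q)=\mathbb E_{w\sim Q}L_\tau(w)$. We take $\mathcal W$ to be finite, as it is for a network stored in finite precision. Its size will affect only the number of training tasks.

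**Definition.** The environment has *overlap constant* $\kappa$ if there is a probability measure $\mu$ such that $\int (dD_\tau/d\mu)^2\,d\mu\le\kappa$ for every task.

Necessarily $\kappa\ge1$, and $dD_\tau/d\mu\le\kappa$ is sufficient. Three examples follow.

- If tasks share an input distribution and there are $N$ labels, then $\kappa=N$ works, with uniform labels under $\mu$.
- For balanced episodes drawn from a fixed pool of $C_0$ classes, $\kappa=C_0$ works.
- For regression with common inputs, functions bounded by $B$ and Gaussian noise of standard deviation $s$, $\kappa=1+B/s$ works. Take the normalised envelope of the label densities.

### 3.2 Meta-learning

A meta-learner sees $T$ independent tasks with $m\ge2$ i.i.d. examples each. It then receives $n$ examples, called shots, from a new task and returns a predictor. Throughout,
$$r=\lfloor m/2\rfloor,\qquad p=2r .$$

The competitor is a prior $P$ with posteriors $(Q_\tau)$, all chosen with full knowledge of the environment and the task. Its risk is $L^*=\mathbb E_\tau L_\tau(Q_\tau)$. It has *cost at most $K$* if
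$$(p-1)\ln \mathbb E_\tau\mathbb E_{w\sim P}\left[\Big(\frac{Q_\tau(w)}{P(w)}\Big)^{p/(p-1)}\right]\le K. \tag{1}$$
The left side is a Rényi divergence, which tends to $\mathbb E_\tau\mathrm{KL}[Q_\tau\|P]$ as $p\to\infty$.

The main example is a uniform prior on $M$ models, with $Q_\tau$ selecting the best one. Its cost is $\ln M$, and the best such choice has Baxter's risk
$$\mathrm{OPT}_M=\min_{H\subseteq\mathcal W,\ |H|\le M}\ \mathbb E_\tau\min_{w\in H}L_\tau(w).$$

### 3.3 PAC-Bayes upper-bound in single-task learning

**Theorem 1** (Catoni; see [19]). *Fix a task, a prior $P$ and $\lambda>0$, and let $\hat L$ be the empirical risk on $n$ shots. With probability at least $1-\gamma$, all $Q$ satisfy*
$$L_\tau(Q)\le \hat L(Q)+\frac{\mathrm{KL}[Q\|P]+\ln(1/\gamma)}{\lambda}+\frac{\lambda}{8n}.$$
*Moreover, the Gibbs posterior $\hat Q\propto Pe^{-\lambda\hat L}$ satisfies*
$$\mathbb E L_\tau(\hat Q)\le \inf_Q\Big\{L_\tau(Q)+\frac{\mathrm{KL}[Q\|P]}{\lambda}\Big\}+\frac{\lambda}{8n}.$$

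## 4 Methodology

### 4.1 Meta-learning with an implicit prior

A small task cannot tell us which model is best for it. Many small tasks can, however, tell us whether two models have nearly the same risk on almost all tasks.

Let $u_w=\ell(w;\cdot)-\tfrac12$, and let $\mathcal V\subseteq L_2(\mu)$ be the span of these functions. Define a seminorm on $\mathcal V$ by
$$\|u\|_\Pi^p=\mathbb E_\tau\big(\mathbb E_{D_\tau}u\big)^p=\mathbb E\prod_{j=1}^p u(\zeta_j), \tag{2}$$
where $\zeta_1,\dots,\zeta_p$ come from one random task. It depends only on the law of $p\le m$ examples. The induced distance between models is
$$\rho(w,w')=\|u_w-u_{w'}\|_\Pi=\big(\mathbb E_\tau|L_\tau(w)-L_\tau(w')|^p\big)^{1/p}.$$

For $\sigma>0$, define the generator
$$G(z)=\arg\min_{w\in\mathcal W}\|u_w-\sigma z\|_\Pi,\qquad z\in\mathcal V, \tag{3}$$
with ties broken in a fixed order. Let $Z$ be a standard Gaussian vector in $\mathcal V$, for the inner product of $L_2(\mu)$. The implicit prior $P^G$ is the law of $G(Z)$. The implicit posterior $Q^G_\theta$ is the law of $G(\theta+Z)$. By data processing,
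$$\mathrm{KL}[Q^G_\theta\|P^G]\le\|\theta\|_2^2/2 .$$
Theorem 1 can therefore be evaluated without estimating a divergence by a critic network, as is done in [1].

**Theorem 2.** *Let $\Pi$ have overlap constant $\kappa$, and let $K\ge0$ and $\varepsilon>0$. Set $\sigma=\varepsilon e^{-K/p}/(2\sqrt{p\kappa})$ and $\theta(w)=u_w/\sigma$. Then, for every $w$,*
$$\mathrm{KL}\big[Q^G_{\theta(w)}\,\big\|\,P^G\big]\le \frac{p\kappa\, e^{K/r}}{2\varepsilon^2}.$$
*Moreover, every competitor of cost at most $K$ satisfies*
$$\mathbb E_\tau\mathbb E_{w\sim Q_\tau}\big|L_\tau(Q^G_{\theta(w)})-L_\tau(w)\big|\le\varepsilon .$$

*Proof sketch.* Gaussian noise has seminorm at most about $\sqrt{p\kappa}$ in any dimension. The generator therefore recovers $w$ in the distance $\rho$ from a very noisy code. Letting $w$ depend on the task inflates this error by at most $e^{K/p}$. See Supplemental Material A.1. ∎

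**Remark 1.** If the competitor only satisfies $\mathbb E_\tau\mathrm{KL}[Q_\tau\|P]\le K_1$, Theorems 2 and 3 hold with $K=(K_1+1)/\varepsilon$ and an additional error $\varepsilon$. See Lemma 1.

### 4.2 Meta-learning from finitely many tasks

The distance $\rho^p$ has the unbiased estimate
$$\hat\Delta(w,w')=\frac1T\sum_{i=1}^T\prod_{j=1}^p\big(\ell(w;\zeta_{ij})-\ell(w';\zeta_{ij})\big).$$
This gives a discrete version of the prior that needs no knowledge of $\mu$.

> **Algorithm 1** (resolution $\delta$).
> *Train.* Greedily build a maximal set $\mathcal C\subseteq\mathcal W$ whose distinct elements satisfy $\hat\Delta(w,w')>2\delta^p$. The prior is uniform on $\mathcal C$.
> *Adapt.* Given $n$ shots, return an empirical risk minimiser $\hat w$ in $\mathcal C$.

**Theorem 3.** *Let $\Pi$ have overlap constant $\kappa$. Let $K\ge0$, $\varepsilon,\gamma\in(0,1)$ and $\delta=\varepsilon e^{-K/p}/4$. Suppose that*
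$$T\ge 2e^{2K}(4/\varepsilon)^{2p}\ln\frac{|\mathcal W|^2}{\gamma},\qquad n\ge \frac{34\,p\kappa\,e^{K/r}}{\varepsilon^4}.$$
*With probability at least $1-\gamma$ over the training tasks, $\ln|\mathcal C|\le17p\kappa e^{K/r}/\varepsilon^2$ and*
$$\mathbb E\,L_\tau(\hat w)\le L^*+\varepsilon$$
*for all competitors of cost at most $K$. The expectation is over the new task and its shots.*

*Proof sketch.* Any $\delta$-separated set of models has log-size at most $\ln 2+p\kappa/\delta^2$. A maximal one loses only $2\delta e^{K/p}$ against the competitor. See Supplemental Material A.2. ∎

For example, $m=2\lceil K\rceil$ examples per task give $O(\kappa K/\varepsilon^4)$ shots when $K\ge1$. The task size here does not depend on $\varepsilon$.

### 4.3 Lower bounds for all meta-learners

Consider binary classification with the 0–1 loss on a finite input space $\mathcal X$, with $\mathcal W=\{\pm1\}^{\mathcal X}$. Let $n^*(m,M,\varepsilon)$ be the least $n$ with the following property. For every $\mathcal X$ there are a $T$ and a meta-learner whose expected risk is at most $\mathrm{OPT}_M+\varepsilon$ in every environment with a common input distribution. The meta-learner may be randomised and need not use a prior.

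**Theorem 4.** *There are universal constants $c,C>0$ such that, for $m\ge2$, $0<\varepsilon\le1/40$ and $M\ge2^{r+2}$,*
$$c\,\frac{M^{1/r}}{\varepsilon^2}\le n^*(m,M,\varepsilon)\le C\,m\,\frac{M^{1/r}}{\varepsilon^4}.$$
*If also $M\ge4\varepsilon^{-2r(r-1)}$, then*
$$c\,\frac{M^{1/r}}{\varepsilon^4}\le n^*(m,M,\varepsilon)\le C\,m\,\frac{M^{1/r}}{\varepsilon^4}.$$
*The lower bounds hold even if the meta-learner knows the exact law of the $m$ examples of a training task.*

*Proof sketch.* Half of the tasks are weakly correlated with words of a secretly shifted code. The code is too small to be $2r$-wise independent, so these tasks leak the shift through their correlations of order $2r$. The other half are masks. Constant classifiers solve the masks optimally, and their strong correlations cancel the leak exactly. See Supplemental Material B.1. ∎

**Remark 2.** The KL bound in Theorem 2 is also optimal up to $O(m)$ for large $M$. Suppose a learnt prior always admits posteriors with expected risk at most $\mathrm{OPT}_M+\varepsilon/2$ and expected KL at most $K'$. Theorem 1 with $\lambda=\sqrt{8nK'}$ then shows that $\lceil2K'/\varepsilon^2\rceil$ shots suffice. Hence $K'\ge\varepsilon^2(n^*-1)/2$.

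The data model of [1] allows every task its own input distribution. At that level of generality the answer changes completely.

**Theorem 5.** *Let $m\ge2$, $d\ge2$ and $M\ge400^m\ln(2d)$. For every meta-learner that uses $n\le d/2$ shots, there is an environment of noiseless binary tasks on $d$ inputs such that $\mathrm{OPT}_M=0$ and the meta-learner's expected risk is at least $1/8$. This holds for every $T$. The environment has overlap constant $2d$.*

*Proof sketch.* Tasks supported on at most $m$ points can cancel any sufficiently small perturbation of the law of $m$ examples. Almost $m$-wise independence is then enough to hide the classifiers, and it requires only $e^{O(m)}\log d$ of them. See Supplemental Material B.2. ∎

With $K=\ln M$, one can take $d$ of order $\exp(e^{K-6m})$. The theorem also shows that the linear dependence on $\kappa$ in Theorem 3 is needed. For $m\ge\ln\ln(2d)$ and the least admissible $M$, the upper bound at constant accuracy is $O(m\kappa)$ and the lower bound is $\kappa/4$.

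## 5 Theoretical Evaluation

Proofs for this section are in Supplemental Material C.

### 5.1 Regression

We first compare implicit priors with Gaussian process priors. The latter include Gaussian weights on top of any learnt feature map.

**Proposition 1.** *Let $M\ge4$ be a power of two and $\varepsilon\in(0,1)$. There is an environment of $M$ noiseless regression tasks with the following properties.*

1. *For every Gaussian process prior $P$, any posteriors whose draws have average squared error at most $\varepsilon$ satisfy $\mathbb E_\tau\mathrm{KL}[Q_\tau\|P]\ge\frac M4\ln\frac1\varepsilon$.*
2. *The implicit prior reaches the same error with KL at most $16pM^{1/r}/\varepsilon^2$.*

At fixed accuracy, the implicit prior is therefore quadratically cheaper with four examples per task. It is exponentially cheaper with $\Theta(\log M)$ examples per task.

For the squared loss, the exponent $1/r$ can be reached with convex adaptation. Let the tasks share a distribution on a finite input space, let $|y|\le1$, and write $f_\tau(x)=\mathbb E_\tau[y\mid x]$ for the regression function of task $\tau$. Training tasks determine the kernel
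$$k(x_1,\dots,x_p)=\mathbb E[y_1\cdots y_p\mid x_1,\dots,x_p]=\mathbb E_\tau\prod_j f_\tau(x_j).$$

**Proposition 2.** *Given $k$ and $n\ge64p(M/\varepsilon)^{1/r}/\varepsilon^2$ shots, two convex programmes in $n$ variables produce a predictor*
$$g(x)=\sum_{i_1,\dots,i_{p-1}}\alpha_{i_1}\cdots\alpha_{i_{p-1}}\,k(x_{i_1},\dots,x_{i_{p-1}},x).$$
*After clipping to $[-1,1]$, its expected squared error is at most $\mathrm{OPT}_M+2\varepsilon$, where the optimum ranges over all sets of $M$ real functions.*

For $p=2$ this is kernel regression with the second-moment kernel of the environment. For larger $p$ it is a tensor kernel method in the sense of [20], regularised by an $L_p$ centroid body [21] of the environment.

### 5.2 Few-shot classification

The trade-off can be stated without mentioning priors. Call a learner *informed* if it knows the environment.

**Corollary 1.** *Consider binary tasks with a common input distribution.*

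1. *Given enough training tasks of $m$ examples, $O(m\,2^{k/r}/\varepsilon^4)$ shots suffice to come within $\varepsilon$ of every informed $k$-shot learner.*
2. *Suppose $2^{k/r}\ge512k^4$. For every meta-learner with at most $2^{k/r}/256$ shots, there is a noiseless environment in which its risk exceeds that of an informed $k$-shot learner by more than $1/8$.*

At any fixed accuracy $\varepsilon\le1/8$, matching the best $k$-shot learner with $\mathrm{poly}(k)$ shots is therefore possible exactly when training tasks have $\Omega(k/\log k)$ examples.

### 5.3 Discussion

A factor $O(m)$ separates the bounds in Theorem 4. The same factor separates the length of BCH codes from the Hamming bound. The power $\varepsilon^{-4}$ is shown to be necessary only in the stated range of $M$.

The number of training tasks in Theorem 3 is exponential in $K$, which cannot be avoided in general. If the environment consists of $M$ random classifiers on $d$ points and $T\le M/2$, the new task is unseen with probability at least $1/2$. The risk is then at least $(1-n/d)/4$.

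Our results are statistical. We do not claim that the generator (3) or Algorithm 1 can be computed efficiently for a general network. Proposition 1 concerns Gaussian priors on functions and does not cover Gaussian weights inside a nonlinear network.

## 6 Conclusion

When tasks overlap, training tasks far smaller than the adaptation cost still reveal a useful prior. The price is an increase of that cost from $K$ to about $e^{K/\lfloor m/2\rfloor}$. An implicit prior attains this price, no meta-learner improves its exponent, and Gaussian process priors fall short of it once tasks have four examples.

## Supplemental Material A: Proofs of the upper bounds

The auxiliary lemmas are in Supplemental Material D.

### A.1 Proof of Theorem 2

Since $\|u_w\|_2\le1/2$, the divergence is at most
$$\frac{\|\theta(w)\|_2^2}{2}\le\frac1{8\sigma^2}=\frac{p\kappa e^{2K/p}}{2\varepsilon^2}.$$

Fix $w$ and put $w'=G(\theta(w)+Z)$. By (3), $u_{w'}$ is at least as close to $u_w+\sigma Z$ as $u_w$ is. The triangle inequality gives $\rho(w,w')\le2\sigma\|Z\|_\Pi$. By Lemma 2,
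$$\big(\mathbb E_Z\mathbb E_\tau|L_\tau(w')-L_\tau(w)|^p\big)^{1/p}\le2\sigma\sqrt{p\kappa}=\varepsilon e^{-K/p}.$$
This holds for every $w$. Lemma 1 and Jensen's inequality complete the proof. ∎

### A.2 Proof of Theorem 3

**Estimating the distance.** The estimate $\hat\Delta(w,w')$ averages $T$ independent variables in $[-1,1]$ with mean $\rho(w,w')^p$. Apply Hoeffding's inequality to each unordered pair. With probability at least $1-|\mathcal W|^2e^{-T\delta^{2p}/2}\ge1-\gamma$, all pairs satisfy $|\hat\Delta-\rho^p|\le\delta^p$. Assume this event.

**Size of $\mathcal C$.** Distinct elements of $\mathcal C$ satisfy $\rho>\delta$. By Lemma 2,
$$\ln|\mathcal C|\le\ln2+\frac{16p\kappa e^{K/r}}{\varepsilon^2}\le\frac{17p\kappa e^{K/r}}{\varepsilon^2}.$$

**Approximation.** By maximality, every $w$ has some $\pi(w)\in\mathcal C$ with $\rho(w,\pi(w))^p\le3\delta^p$. In particular $\rho(w,\pi(w))\le2\delta$. Lemma 1 gives
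$$\mathbb E_\tau\min_{\mathcal C}L_\tau\le\mathbb E_\tau\mathbb E_{w\sim Q_\tau}L_\tau(\pi(w))\le L^*+2\delta e^{K/p}=L^*+\varepsilon/2 .$$

**Adaptation.** For each task, the maximal inequality for bounded averages gives
$$\mathbb EL_\tau(\hat w)\le\min_{\mathcal C}L_\tau+\mathbb E\max_{\mathcal C}(L_\tau-\hat L)\le\min_{\mathcal C}L_\tau+\sqrt{\frac{\ln|\mathcal C|}{2n}} .$$
The last term is at most $\varepsilon/2$ by the choice of $n$. ∎

## Supplemental Material B: Proofs of the lower bounds

### B.1 Proof of Theorem 4

The upper bound is Theorem 3 with $\kappa=2$, $K=\ln M$, accuracy $\varepsilon/2$ and $\gamma=\varepsilon/2$.

**The environments.** Set $\alpha=10\varepsilon\le1/4$ and $t=(2\alpha)^{2r}$. Let $B$ and $q\ge2$ be powers of two such that
$$1\le B\le\min(q,1/t),\qquad 4q^r\le MB. \tag{4}$$
Inputs are uniform on $\mathbb F_q$. For $a=(a_0,\dots,a_r)\in\mathbb F_2\times\mathbb F_q^r$, define
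$$c_a(x)=(-1)^{a_0+\mathrm{Tr}(a_1x+a_2x^3+\dots+a_rx^{2r-1})}. \tag{5}$$
Fix an $\mathbb F_2$-subspace $V\subseteq\mathbb F_q$ of size $q/B$. Since $tB\le1$,
$$\nu=(1+t)\,\mathrm{Unif}(\mathbb F_q)-t\,\mathrm{Unif}(V)$$
is a probability measure.

A task is specified by $f(x)=\mathbb E[y\mid x]$. For $b\in\{\pm1\}^{\mathbb F_q}$, the environment $\Pi_b$ draws $a_0,\dots,a_{r-1}$ uniformly. It then chooses one of two types with equal probability. Write $\varphi=b\,c_a$.

- *Signal:* $a_r\sim\mathrm{Unif}(V)$ and $f=\alpha\varphi$.
- *Mask:* $a_r\sim\nu$ and $f=(\xi+\varphi)/2$, where $\xi$ is an independent uniform sign.

The classifier $\varphi$ is Bayes optimal for a signal task. A mask has $f\in\{0,\xi\}$, so the constant $\xi$ is Bayes optimal for it. These classifiers number at most $2q^r/B+2\le M$. Thus $\mathrm{OPT}_M$ equals the average Bayes risk.

**Training tasks do not depend on $b$.** Fix inputs $x_1,\dots,x_m$, and recall that $m\le2r+1$. The law of the labels is determined by the moments $\mathbb E\prod_{i\in I}f(x_i)$ for $I\subseteq[m]$. Writing $\varphi^J=\prod_{i\in J}\varphi(x_i)$, such a moment equals
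$$\frac12\,\alpha^{|I|}\,\mathbb E_V\varphi^I+\frac12\,2^{-|I|}\sum_{J\subseteq I,\ |I\setminus J|\text{ even}}\mathbb E_\nu\varphi^J, \tag{6}$$
where the subscripts give the law of $a_r$.

Let $A(J)$ be the set of points that occur an odd number of times in $(x_i)_{i\in J}$. There are three cases.

- If $A(J)$ is empty, then $\varphi^J=1$.
- If $A(J)$ is non-empty and $|A(J)|\neq2r$, then $|A(J)|$ is odd or at most $2r-2$. By Lemma 3, $\varphi^J$ has mean zero for every fixed $a_r$.
- If $|A(J)|=2r$, then $|J|=2r$, because $|J|$ and $|A(J)|$ have the same parity. Since $|I\setminus J|$ is even, this forces $I=J$.

So (6) can depend on $b$ only when $I$ indexes $2r$ distinct points. In that case, using $\alpha^{2r}=2^{-2r}t$, the part that could depend on $b$ is
$$2^{-2r-1}\big(t\,\mathbb E_V\varphi^I+\mathbb E_\nu\varphi^I\big)=2^{-2r-1}(1+t)\,\mathbb E_{\mathbb F_q}\varphi^I .$$
This is zero by Lemma 3.

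**Risk on the new task.** Draw $b$ uniformly. The training data are independent of $b$. On a new signal task, $\varphi$ is therefore uniform on $\{\pm1\}^{\mathbb F_q}$ and independent of the training data.

Fix $x$ and the values of $\varphi$ at all other points. The two laws of the shots, for $\varphi(x)=\pm1$, have KL divergence
$$\frac nq\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{3n\alpha^2}{q}.$$
If $n\le q/(6\alpha^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. The prediction at $x$ then differs from $\varphi(x)$ with probability at least $1/4$.

The excess risk is thus at least $\alpha/4$ on signal tasks, and it is non-negative on masks. For some $b$, the total excess is at least $\alpha/8>\varepsilon$. Hence
$$n^*>\frac{q}{600\varepsilon^2}. \tag{7}$$

**Choice of parameters.** Given $B$, let $q$ be the largest power of two with $4q^r\le MB$. Then $q>\frac12(MB/4)^{1/r}$.

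For the first lower bound, take $B=1$. The assumption $M\ge2^{r+2}$ gives $q\ge2$, so (4) holds, and $q>M^{1/r}/8$.

For the second, let $B$ be the largest power of two not exceeding $1/t$. Then $B\ge4$ and $B>1/(2t)$. The assumption on $M$ gives $M\ge4B^{r-1}$, so $q\ge B$ and (4) holds. Moreover,
$$q>\frac12\Big(\frac M8\Big)^{1/r}\frac1{(20\varepsilon)^2}\ge\frac{M^{1/r}}{6400\,\varepsilon^2}.$$
Substituting these values in (7) proves both bounds. ∎

### B.2 Proof of Theorem 5

Define $\eta$ by $1/\eta=\sum_{A\subseteq[m]}|A|^m/m!$. Then $(2e)^{-m}\le\eta<1$.

**The classifiers.** We need $h_1,\dots,h_M\in\{\pm1\}^d$ such that every labelling of every $j\le m$ distinct points is matched by a fraction in $[(1-\eta)2^{-j},(1+\eta)2^{-j}]$ of them. Choose them independently and uniformly. There are at most $(2d)^m$ labelled sets, and $\eta^22^{-m}\ge60^{-m}$. By Chernoff's bound, the failure probability is at most
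$$2(2d)^m\exp\big(-M/(3\cdot60^m)\big)<1 .$$
Fix such a family.

**Signal tasks.** For $b\in\{\pm1\}^d$, a signal task has uniform inputs and labels $b(x)h_j(x)$, with $j$ uniform on $[M]$. Let $S_b$ be the law of $m$ examples from it. Let $S$ be the corresponding law for a uniformly random labelling function. By the choice of the family,
$$S_b=(1+g_b)S,$$
where $g_b$ is a symmetric function of the $m$ examples, $|g_b|\le\eta$ and $\int g_b\,dS=0$.

**Masks.** For $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_m)$ and non-empty $A\subseteq[m]$, let $U_{\boldsymbol\zeta,A}=|A|^{-1}\sum_{i\in A}\delta_{\zeta_i}$. Choose this task with probability
$$\frac{|A|^m}{m!}\Big(\eta-(-1)^{m-|A|}g_b(\boldsymbol\zeta)\Big)S(\boldsymbol\zeta).$$
These weights are non-negative and sum to one. Inclusion–exclusion gives
$$\sum_{A\neq\emptyset}(-1)^{m-|A|}\frac{|A|^m}{m!}\,U_{\boldsymbol\zeta,A}^{\otimes m}=\frac1{m!}\sum_{\pi}\delta_{\zeta_{\pi(1)}}\otimes\dots\otimes\delta_{\zeta_{\pi(m)}},$$
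where $\pi$ ranges over the permutations of $[m]$. Since $g_bS$ is symmetric, the law of $m$ examples from a mask is $S'-g_bS$, where $S'$ does not depend on $b$.

**Conclusion.** Let $\Pi_b$ choose a signal task or a mask with equal probability. The law of $m$ examples is $(S+S')/2$ for every $b$.

Each mask is a consistent labelling of at most $m$ points, so some $bh_j$ fits it. Hence $\mathrm{OPT}_M=0$. Every distribution on $[d]\times\{\pm1\}$ has density at most $2d$ with respect to the uniform one, which gives the overlap constant.

For uniform $b$, the labelling function of a new signal task is uniform and independent of the training data. An input that is absent from the shots is misclassified with probability $1/2$. The risk averaged over $b$ is therefore at least $\frac14(1-n/d)\ge\frac18$. ∎

## Supplemental Material C: Proofs for Section 5

### C.1 Proof of Proposition 1

Let inputs be uniform on $d=M/2$ points. Let the target $v\in\{\pm1\}^d$ be uniform over the rows of a Hadamard matrix and their negatives. Then $\mathbb Ev=0$ and $\mathbb Evv^\top=I$.

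Let $P=\mathcal N(a,\Sigma)$ and $\lambda=1/\varepsilon$. The Donsker–Varadhan inequality and a Gaussian integral give
$$\mathrm{KL}[Q_v\|P]+\frac\lambda2\mathbb E_{Q_v}\|w-v\|^2\ge\frac12\ln\det(I+\lambda\Sigma)+\frac\lambda2(v-a)^\top(I+\lambda\Sigma)^{-1}(v-a).$$
Average over $v$, and let $t_i$ be the eigenvalues of $I+\lambda\Sigma$. The right side is at least
$$\frac12\sum_i\Big(\ln t_i+\frac\lambda{t_i}\Big)\ge\frac d2(1+\ln\lambda).$$
The second term on the left is at most $\lambda d\varepsilon/2=d/2$. This proves the first claim.

For the second, apply Theorem 2 with $\mathcal W=\{\pm1\}^d$, $\kappa=2$, $K=\ln M$ and accuracy $\varepsilon/4$. On these models the squared loss is four times the 0–1 loss. ∎

### C.2 Proof of Proposition 2

Put $p'=p/(p-1)$, $R=(M/\varepsilon)^{1/p}$ and
$$\mathcal G=\big\{\mathbb E_\tau[a(\tau)f_\tau]:\ \|a\|_{L_{p'}(\Pi)}\le R\big\}.$$

**Approximation.** Given $M$ predictors, partition the tasks according to which is best. Replacing each predictor by the mean of $f_\tau$ over its cell does not increase the average risk. For a cell of mass $\pi$, this mean has $a=\mathbf 1_{\rm cell}/\pi$, of norm $\pi^{-1/p}$. It thus lies in $\mathcal G$ if $\pi\ge\varepsilon/M$.

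On the remaining cells use $0\in\mathcal G$, at a total cost of at most $\varepsilon$. Each task now has a comparator in $\mathcal G$ with values in $[-1,1]$, and the average risk is at most $\mathrm{OPT}_M+\varepsilon$.

**Estimation.** Let $\psi(s)=s^2$ for $|s|\le2$, and $\psi(s)=4|s|-4$ otherwise. This function is convex and 4-Lipschitz. The loss $\psi(g-y)$ equals the squared loss for the comparators, and it dominates the squared loss of the clipped predictor.

By Hölder's and Khintchine's inequalities, the Rademacher complexity of $\mathcal G$ is
$$R\,\mathbb E\Big\|\frac1n\sum_i\epsilon_if_\tau(x_i)\Big\|_{L_p(\Pi)}\le R\sqrt{p/n}.$$
By symmetrisation and contraction [13], minimising the empirical $\psi$-loss over $\mathcal G$ costs at most $8R\sqrt{p/n}\le\varepsilon$ in expectation.

**Computation.** Write $F_\alpha(\tau)=\sum_i\alpha_if_\tau(x_i)$. The vectors $(g(x_i))_{i\le n}$, for $g\in\mathcal G$, form a compact convex set with support function $R\|F_\alpha\|_p$. This function is determined by $k$. The first programme minimises the empirical loss over that set and returns a vector $v$.

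The second programme minimises $\|F_\alpha\|_p^p/p-\langle\alpha,v\rangle$. The minimum is attained because $|\langle\alpha,v\rangle|\le R\|F_\alpha\|_p$. Its first-order condition says that $a=F_\alpha^{p-1}$ reproduces $v$ on the shots. It also gives $\|F_\alpha\|_p^p=\langle\alpha,v\rangle\le R\|F_\alpha\|_p$, so $\|a\|_{p'}=\|F_\alpha\|_p^{p-1}\le R$. Expanding $\mathbb E_\tau[af_\tau]$ yields the stated formula. ∎

### C.3 Proof of Corollary 1

The $k$ inputs and the random seed of an informed learner are independent of the task. Conditional on them, the learner has at most $2^k$ possible outputs. Its risk is therefore at least $\mathrm{OPT}_{2^k}$, and Theorem 3 gives the first claim.

For the second, let $q=2^{\lfloor(k-6)/r\rfloor}$. The assumption gives $r\le k$ and $q\ge2^{k/r-7}\ge4k^4$, so $\sqrt q\ge2rk$.

Take uniform inputs on $\mathbb F_q$ and labels $b(x)c_a(x)$, with all coefficients in (5) uniform. By Lemma 3, the law of $m$ examples does not depend on $b$. As in B.2, a meta-learner with $n\le q/2$ shots has risk at least $\frac12(1-n/q)\ge\frac14$ for some $b$.

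An informed learner knows $b$ and returns any consistent $bc_{a'}$. Weil's bound [22, Theorem 5.38] states that
$$\Big|\sum_x(-1)^{\mathrm{Tr}\,g(x)}\Big|\le(\deg g-1)\sqrt q$$
for every polynomial $g$ of odd degree over $\mathbb F_q$. Hence $c_a$ and $c_{a'}$ agree on a fraction at most $\frac12+r/\sqrt q$ of the inputs when $a\ne a'$. A wrong $a'$ survives $k$ shots with probability at most
$$2q^r\,2^{-k}e^{2rk/\sqrt q}\le e/32<1/8 . \qquad ∎$$

## Supplemental Material D: Auxiliary lemmas

**Lemma 1.** *Let the competitor have cost at most $K$, and let $Z$ be independent of $(\tau,w)$. For every function $X(\tau,w,Z)$,*
$$\mathbb E_\tau\mathbb E_{w\sim Q_\tau}\mathbb E_Z|X|\le e^{K/p}\max_w\big(\mathbb E_\tau\mathbb E_Z|X|^p\big)^{1/p}.$$
*If instead $\mathbb E_\tau\mathrm{KL}[Q_\tau\|P]\le K_1$ and $|X|\le1$, the same holds for every $K>0$ with $(K_1+1)/K$ added on the right.*

*Proof.* Let $\phi=Q_\tau(w)/P(w)$. The left side is $\mathbb E[\phi|X|]$ with $w\sim P$ independent of $\tau$. By (1), $\|\phi\|_{p/(p-1)}\le e^{K/p}$. Hölder's inequality gives the first claim.

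For the second, $\phi\mathbf 1\{\phi\le e^K\}$ obeys the same norm bound because $\mathbb E\phi=1$. Also $\mathbb E[\phi(\ln\phi)_+]\le K_1+1$. By Markov's inequality, $\mathbb E[\phi\mathbf 1\{\phi>e^K\}]\le(K_1+1)/K$. ∎

**Lemma 2.** *If $\Pi$ has overlap constant $\kappa$, then $\mathbb E\|Z\|_\Pi^p\le(p\kappa)^{p/2}$. Any $\mathcal C\subseteq\mathcal W$ with pairwise distances $\rho>\delta$ satisfies $\ln|\mathcal C|\le\ln2+p\kappa/\delta^2$.*

*Proof.* Let $d_\tau$ be the orthogonal projection of $dD_\tau/d\mu$ onto $\mathcal V$. Then $\mathbb E_{D_\tau}u=\langle d_\tau,u\rangle$ for $u\in\mathcal V$, and $\|d_\tau\|_2^2\le\kappa$. Hence
$$\mathbb E\|Z\|_\Pi^p=\mathbb E_\tau\mathbb E_Z\langle d_\tau,Z\rangle^p\le(p-1)!!\,\kappa^{p/2}\le(p\kappa)^{p/2}.$$

Let $t=\sqrt{2p\kappa}$ and $E=\{z:\|z\|_\Pi\le t\}$. Markov's inequality gives $\Pr(Z\in E)\ge1/2$. Since $E$ is symmetric,
$$\Pr(Z\in\theta+E)=e^{-\|\theta\|_2^2/2}\,\mathbb E\big[\mathbf 1_E(Z)\cosh\langle\theta,Z\rangle\big]\ge\tfrac12e^{-\|\theta\|_2^2/2}.$$
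The sets $(2t/\delta)u_w+E$, for $w\in\mathcal C$, are disjoint. Their centres satisfy $\|\theta\|_2^2/2\le t^2/(2\delta^2)=p\kappa/\delta^2$. Summing their probabilities proves the claim. ∎

**Lemma 3.** *In (5), let $a_0,\dots,a_j$ be independent and uniform, and fix the other coefficients. If $A\subseteq\mathbb F_q$ has odd size, or has even size with $0<|A|\le2j$, then $\mathbb E\prod_{x\in A}c_a(x)=0$.*

*Proof.* Write $s_i=\sum_{x\in A}x^i$, with $0^0=1$. The expectation vanishes unless $s_0=s_1=s_3=\dots=s_{2j-1}=0$. If $|A|$ is odd, then $s_0=1$.

Otherwise, suppose that all these sums vanish. Since $s_{2i}=s_i^2$ in characteristic two, $s_i=0$ for every $0\le i\le2j$. The first $|A|$ of these equations say that the Vandermonde matrix of $A$ annihilates the all-ones vector. This is impossible, since that matrix is invertible. ∎
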